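\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\qb}{\mathbf{q}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\cb}{\mathbf{c}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\Wb}{\mathbf{W}}
\newcommand{\Vb}{\mathbf{V}}
\newcommand{\phib}{\boldsymbol{\phi}}
\newcommand{\psib}{\boldsymbol{\psi}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{\LARGE\bf Filtering Unknown Systems at the Optimal Rate with a Polylogarithmic Bank of Selective State-Space Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

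\begin{abstract}
A sequence model can be trained on length-$T$ trajectories of $M$ random systems and then used to predict the outputs of a new system. Tang et al.\ state an excess risk bound of order $1/\sqrt{MT}$ for selective state-space models (SSMs) trained in this way. We show that no rule returning a single SSM has this guarantee, and we construct recurrent filters that attain or surpass it. For the squared loss, a fixed bank of selective recursions with three least-squares readouts comes within $\tilde O(1/(MT))$ of the best SSM of any state size, with high probability. It needs polylogarithmic memory and time per step, and it is trained in $\tilde O(MT+M^2)$ operations. Here the output dimension and parameter bound are fixed and the outputs have Gaussian tails. No stability, mixing, stationarity, or realizability is assumed. For SSMs with $m$ channels and $l$ states per channel, we also determine the minimax excess risk up to logarithms. It is $d/(MT)$ for the squared loss and $\sqrt{d/(MT)}$ for bounded Lipschitz losses, where $d=m\min\{l,m^2\}$.
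\end{abstract}

\section{INTRODUCTION}

Many control methods depend on a forecast of the next measurement. For a known linear-Gaussian model, the Kalman filter gives the best forecast \cite{Kalman}. For a model known to lie in a finite list, one can run a bank of filters and weight them by past performance \cite{Magill}. A newer approach trains a sequence model on trajectories of many systems and deploys it on a system it has never seen. This was studied for transformers in \cite{Li,Du}. Selective state-space models (SSMs) \cite{Mamba} are attractive for the task because their cost per step does not grow with time.

Tang, Ildiz, Kurt, Oymak, and Ozay \cite{Tang} analyze an SSM trained by empirical risk minimization on $M$ trajectories of length $T$. Their Theorem~2 assumes incrementally stable systems with Gaussian noise, stable SSMs with $n_\Theta$ parameters, and a bounded Lipschitz loss. It bounds the excess risk over the best SSM by $\tilde O(\sqrt{n_\Theta/(MT)})$.\footnote{We read the entropy estimate in that theorem as $O(n_\Theta\ln(1/\varepsilon'))$, which is the form it has in \cite{Du}.} The argument, adapted from \cite{Du}, controls the noise within the training systems but does not account for the random draw of those systems. We show that the omission matters. On two fixed scalar systems, every rule that returns one SSM can be forced to have excess risk of order $1/\sqrt M$, however large $T$ is.

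Other known results do not supply a rate in $MT$ for this problem. The bounds for selective SSMs in \cite{Honarpisheh} decay as $1/\sqrt M$, and the minimax rates in \cite{Xodarev} count independent fractional Brownian input paths. Rates in the total number of samples are known for well-specified linear regression from many trajectories \cite{Tu}, and for mixing data with a convex or realizable class \cite{Ziemann}. Our class is neither convex nor realizable, and a mixture of different systems does not mix. In meta-learning with independent samples inside each task, \cite{Khodak} applies online-to-batch conversion across convex tasks, and \cite{Riou} learns a prior at a cost of order $1/M$ that does not shrink with $T$.

We keep the training data, the risk, and the comparator of \cite{Tang}, and we let the deployed filter carry some additional recurrent state. Our main result, Theorem~\ref{th:main}, gives excess risk $\tilde O(1/(MT))$ for the squared loss, which is the loss used in the experiments of \cite{Tang}. The filter has polylogarithmic size and requires no nonconvex optimization. The theorem also gives the rate $\tilde O(\sqrt{d/(MT)})$ for the losses covered by \cite{Tang}, where $d\le n_\Theta$ stops growing with the state size. A tail bound on the outputs replaces all assumptions on the dynamics. Section~\ref{sec:theory} proves these results and a corrected bound for the estimator of \cite{Tang}. Section~\ref{sec:lower} gives the counterexample and matching lower bounds.

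Several of our tools are borrowed. Replacing a recurrent class by a fixed bank with a linear readout is the idea of spectral filtering for time-invariant systems \cite{Hazan}. The potentials for exponential weights and recursive least squares are classical \cite{CBL,Vovk,AW}. Online-to-batch conversion turns them into bounds in expectation, but such bounds can fail with constant probability \cite{Audibert}. One remedy modifies the losses given to the online learner \cite{Hoeven}. We instead leave the least-squares recursion unchanged and combine a stopping argument with Audibert's star aggregation \cite{Audibert}, treating a whole trajectory as one sample.

\emph{Specific Notation:} The norm $\|\cdot\|$ is Euclidean or spectral, $\|\cdot\|_F$ is the Frobenius norm, and $\otimes$ is the Kronecker product. The standard basis vectors are $\eb_j$, and $\mathrm{softplus}(z)=\ln(1+e^z)$. The letters $C,c>0$ denote absolute constants that may change between lines, and $\tilde O$ hides powers of logarithms.

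\section{PRELIMINARIES AND PROBLEM SETUP}

\subsection{The SSM Architecture}

We use the architecture of \cite{Honarpisheh,Tang} with $m$ channels and $l$ states per channel. Its parameter is $\theta=(\mathbf A,\Wb_B,\Wb_C,p,\qb)$. The diagonal matrix $\mathbf A$ has entries $-a_{jr}$ for $j\le m$ and $r\le l$. The matrices $\Wb_B,\Wb_C\in\mathbb R^{l\times m}$ have rows $\bb_r^\top,\cb_r^\top$. Put
\[
\Delta_i\triangleq\mathrm{softplus}(p+\qb^\top\yb_i),\qquad
\kappa_{t,i}(a,p,\qb)\triangleq\Delta_i\,e^{-a(\Delta_{i+1}+\dots+\Delta_{t-1})}.
\]
The \emph{cell} with parameters $(a,p,\qb)$ outputs
\[
\psib_t(a,p,\qb)\triangleq\yb_{t-1}\otimes\sum_{i=0}^{t-1}\kappa_{t,i}(a,p,\qb)\,\yb_i\otimes\yb_i\in\mathbb R^{m^3}.
\]
The sum is the state of the selective recursion $\mathbf h\leftarrow e^{-a\Delta_i}\mathbf h+\Delta_i\,\yb_i\otimes\yb_i$. Written by channels, the SSM prediction in \cite[Eq.~(2)]{Tang} is
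\begin{equation}\label{eq:ssm}
\hat y^\theta_{t,j}=\sum_{r=1}^l\big\langle\cb_r\otimes\bb_r\otimes\eb_j,\ \psib_t(a_{jr},p,\qb)\big\rangle .
\end{equation}
Fix $R\ge1$. The class $\cA$ consists of all $\theta$ with $0\le a_{jr}\le R$ and $\|\Wb_B\|,\|\Wb_C\|,|p|,\|\qb\|\le R$. It includes marginally stable SSMs and has $n_\Theta=3ml+m+1$ parameters.

\subsection{Filtering Problem}

Drawing a system from $\mathcal D_{\rm sys}$ and running it produces a trajectory $Z=(\yb_0,\dots,\yb_T)$. The training data are $M$ independent copies of $Z$. Let $Y\triangleq\max_t\|\yb_t\|$. We make two assumptions.

\begin{assumption}\label{as:tail}
A known number $\bar y\ge1$ satisfies $\E[Y^2\mathbf 1\{Y>\bar y\}]\le\bar y^2/(MT)$.
\end{assumption}

\begin{assumption}\label{as:loss}
The loss is either \emph{squared}, $\ell(\yb,\zb)=\|\yb-\zb\|^2$, or \emph{bounded}, meaning that it takes values in $[0,B]$ and is $L_\ell$-Lipschitz in $\zb$.
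\end{assumption}

Assumption~\ref{as:tail} allows arbitrary dependence within a trajectory, and it implies $\Pr(Y>\bar y)\le1/(MT)$. We call a trajectory \emph{bounded} if $Y\le\bar y$, and we write $\Pi$ for projection onto the ball of radius $\bar y$.

The systems of \cite{Tang} are a special case. They have the form
\begin{equation}\label{eq:sys}
\mathbf x_{t+1}=f(\mathbf x_t)+\mathbf w_{t+1},\qquad\yb_t=g(\mathbf x_t)+\mathbf v_t,
\end{equation}
with Gaussian noise, $\mathbf x_0=0$, $f(0)=0$, $g(0)=0$, and $g$ being $L_g$-Lipschitz. Under common noise, their state differences shrink by a factor $C_\rho\rho^t$ in $t$ steps. Removing the disturbances one at a time gives $\|\mathbf x_t\|\le\sum_{i\le t}C_\rho\rho^{t-i}\|\mathbf w_i\|$, so
\[
Y\le\frac{L_gC_\rho}{1-\rho}\max_i\|\mathbf w_i\|+\max_i\|\mathbf v_i\|.
\]
Gaussian tails then give Assumption~\ref{as:tail} with $\bar y=O(\sqrt{\ln(2MT)})$.

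A \emph{filter} $F$ maps $\yb_{0:t-1}$ to a prediction $\hat\yb_t$. For bounded losses, which are not convex, the prediction may be randomized, and its loss means the average over that randomization. Define
\[
L_F(Z)\triangleq\sum_{t=1}^T\ell(\yb_t,\hat\yb_t),\qquad
\cL(F)\triangleq\frac{\E L_F(Z)}T,\qquad
\cR(F)\triangleq\cL(F)-\cL(\theta^\star),
\]
where $\theta^\star$ minimizes $\cL$ over $\cA$. A minimizer exists by compactness and Fatou's lemma. We write $L_\star$ for $L_{\theta^\star}$.

Set $\varepsilon=1/(MT)$ for the squared loss and $\varepsilon=\min\{1,B/L_\ell\}/(MT)$ for a bounded loss. Finally, put
\[
\Lambda\triangleq\ln\frac{3mTR\bar y}{\varepsilon},\qquad
d\triangleq m\min\{l,m^2\},\qquad
D_\cA\triangleq m\Lambda\min\{l,m^2\Lambda^2\}\le d\Lambda^3 .
\]

\subsection{Training Procedure}

The \emph{mixture} of filters $F_i$ with prior $\pi$ and rate $\eta$ maintains weights $\pi_{t,i}\propto\pi_i\exp(-\eta\sum_{s<t}\ell_{s,i})$, where $\ell_{s,i}$ is the loss of $F_i$ at time $s$. For a bounded loss, it follows a filter drawn from $\pi_t$, and we set $\chi=\eta B^2/8$. For the squared loss, we mix only filters whose predictions always have norm at most $\bar y$. The mixture then outputs their weighted mean, and we set $\eta=1/(8\bar y^2)$ and $\chi=0$. On bounded trajectories,
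\begin{equation}\label{eq:mix}
L_{\rm mixture}\le-\frac1\eta\ln\sum_i\pi_ie^{-\eta L_{F_i}}+\chi T .
\end{equation}
This is the usual bound for exponential weights \cite{CBL}. The loss at time $t$ is at most $-\eta^{-1}\ln\sum_i\pi_{t,i}e^{-\eta\ell_{t,i}}+\chi$, by Hoeffding's lemma in the first case and by concavity of $\zb\mapsto e^{-\eta\|\yb-\zb\|^2}$ on $\|\yb-\zb\|\le2\bar y$ in the second. These terms telescope.

\textit{Definition 1 (Base Learner):} A base learner of complexity $D\ge\ln M$ assigns a filter $F_\cZ$ and a potential $\Phi(\cZ)$ to each list $\cZ$ of at most $M$ bounded trajectories, with $\Phi(\emptyset)=0$. It also provides a fallback filter $F_\circ$ and a function $G_\circ$. Write $G_\cZ(Z)\triangleq\Phi(\cZ,Z)-\Phi(\cZ)$ for lists shorter than $M$. We require, for all bounded $Z$ and all $\theta\in\cA$,
\begin{gather}
L_{F_\cZ}(Z)\le G_\cZ(Z)+\chi T,\qquad L_{F_\circ}(Z)\le G_\circ(Z)+\chi T,\tag{P1}\\
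\Phi(\cZ)\le\sum_{Z'\in\cZ}L_\theta(Z')+D/\eta,\tag{P2}\\
G_\circ(Z)\le G_\cZ(Z)+D/\eta.\tag{P3}
\end{gather}

We construct two base learners in Section~\ref{sec:guarantee}. Algorithm~\ref{alg} saves the states that a base learner passes through during training, selects two of them, and mixes them with the fallback.

\begin{algorithm}[ht]
\caption{Filter Training}\label{alg}
\begin{algorithmic}[1]
\Require $M$ trajectories, a base learner with rate $\eta$, failure probability $\delta$
\State Replace each trajectory that is not bounded by the zero trajectory.
\State Set $M_0=\lfloor M/2\rfloor$, $u=\lceil\log_2(2/\delta)\rceil$, $k_0=\lfloor M_0/u\rfloor$, and $\Omega=\{2^{-s}:s=1,\dots,\lceil\log_2M_0\rceil\}$.
\State Form $u$ disjoint lists of $k_0$ trajectories from the first $M_0$. Their prefixes of length less than $k_0$ are the \emph{candidates}. If candidate $i$ is $\cZ$, put $F_i=F_\cZ$, $G_i=G_\cZ$, and
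\[
x_i=(1-1/M)\,e^{-\eta G_i}+e^{-\eta G_\circ}/M .
\]
\State Let $\hat\E$ be the average over the next $M_0$ trajectories. Choose $\hat\imath$ to maximize $\hat\E\ln x_i$.
\State Choose $\hat\jmath$ and $\hat\omega\in\Omega$ to maximize $\hat\E\ln\big((1-\omega)x_{\hat\imath}+\omega x_j\big)$.
\State \Return the mixture $\hat F$ of $F_{\hat\imath},F_{\hat\jmath},F_\circ$ with prior $\big((1-\frac1M)(1-\hat\omega),\ (1-\frac1M)\hat\omega,\ \frac1M\big)$.
\end{algorithmic}
\end{algorithm}

\section{THEORETICAL ANALYSIS}\label{sec:theory}

The analysis has two parts. We first show that every SSM is close to a linear readout of one small bank of cells. We then show that Algorithm~\ref{alg} spreads the complexity of a base learner over all $MT$ observations.

\subsection{SSM Approximation}

The key fact is that softplus has positive real part in a complex strip. Complex changes to the gate therefore cannot make the recursion expand, and no stability margin is needed.

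\begin{theorem}[SSM Approximation]\label{th:approx}
The following bounds hold on all bounded trajectories and for all $t\le T$.

(a) There is a bank of cells, independent of $l$, whose stacked output $\phib_t$ has dimension
\[
d_0\le(CmR\bar y\Lambda)^{m+3},
\]
with the following property. For a number $1\le\Xi\le e^{Cm\Lambda}$, also independent of $l$, we have $\|\phib_t\|\le\Xi$, and each $\theta\in\cA$ has a matrix $\Wb_\theta$ with $\|\Wb_\theta\|_F\le\Xi$ and $\|\hat\yb_t^\theta-\Wb_\theta\phib_t\|\le\varepsilon$.

(b) There is a set $\cN\subset\cA$ with $\ln|\cN|\le CD_\cA$ such that each $\theta\in\cA$ has a $\bar\theta\in\cN$ with $\|\hat\yb_t^\theta-\hat\yb_t^{\bar\theta}\|\le\varepsilon$.
\end{theorem}

\begin{proof}
\textbf{Step 1: Interpolation in one parameter.} Let a function be real on an interval of length $h$, and holomorphic with modulus at most $K$ within distance $h/2$ of that interval. Interpolate it at the $J$ Chebyshev roots of the interval. By the Lagrange remainder and Cauchy's estimate, the error is at most
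\[
K(2/h)^J\cdot2(h/4)^J=2K2^{-J}.
\]
The absolute values of the Lagrange basis polynomials sum to at most $1+\frac2\pi\ln J\le J$ \cite{Rivlin}.

We apply this to $\kappa_{t,i}$ on the box $[0,R]\times[-R,R]^{m+1}$, keeping all coordinates but one real. Put $\bar\Delta=5R\sqrt m\,\bar y$.

For a coordinate of $(p,\qb)$, divide $[-R,R]$ into $\lceil R\bar y\rceil$ equal intervals, so that $h/2\le1/\bar y$. In the complex neighborhood of an interval, each $z=p+\qb^\top\yb_s$ satisfies $|\mathrm{Im}\,z|\le1$ and $|\mathrm{Re}\,z|\le2R\sqrt m\,\bar y+1$. Hence $\mathrm{Re}\,e^z>0$. It follows that $\Delta_s$ is holomorphic, with
\[
\mathrm{Re}\,\Delta_s=\ln|1+e^z|>0,\qquad|\Delta_s|\le\ln2+|\mathrm{Re}\,z|+1\le\bar\Delta .
\]
Since $a\ge0$, we get $|\kappa_{t,i}|\le\bar\Delta$.

For the coordinate $a$, cut $[0,R]$ at the points $R2^{-k}$, $1\le k\le\lceil\log_2(RT\bar\Delta)\rceil$. This gives at most $C\Lambda$ intervals. In their neighborhoods $\mathrm{Re}\,a\ge-1/(2T\bar\Delta)$, so $|\kappa_{t,i}|\le2\bar\Delta$. Piecewise interpolation in any one coordinate thus has error at most $4\bar\Delta2^{-J}$.

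\textbf{Step 2: The bank.} Interpolate in all $m+2$ coordinates in turn, and let $\nu$ range over the product grid. We obtain coefficients $\beta_\nu(a,p,\qb)$, independent of $t$, $i$, and the trajectory, such that
\[
\sum_\nu|\beta_\nu|\le J^{m+2},\qquad
\Big|\kappa_{t,i}(a,p,\qb)-\sum_\nu\beta_\nu\kappa_{t,i}(\nu)\Big|\le\zeta\triangleq4(m+2)J^{m+1}\bar\Delta2^{-J}.
\]
Let $\phib_t$ stack the vectors $\psib_t(\nu)$, each of norm at most $T\bar\Delta\bar y^3$. Substituting the interpolants into \eqref{eq:ssm} defines $\Wb_\theta$. For every $l$,
\begin{equation}\label{eq:rows}
\sum_r\|\bb_r\|\,\|\cb_r\|\le\|\Wb_B\|_F\|\Wb_C\|_F\le m\|\Wb_B\|\,\|\Wb_C\| .
\end{equation}
The prediction error is therefore at most $m^2R^2T\bar y^3\zeta$, and $\|\Wb_\theta\|_F\le m^2R^2J^{m+2}$. Taking $J=\lceil Cm\Lambda\rceil$ makes the error at most $\varepsilon$. The dimension is at most $Cm^3\Lambda\lceil R\bar y\rceil^{m+1}J^{m+2}$. This proves (a).

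\textbf{Step 3: The cover.} Call a quantity \emph{polynomial} if it is at most $e^{C\Lambda}$. On the real box, $|\partial_a\kappa_{t,i}|\le T\bar\Delta^2$ and $\|\nabla_{p,\qb}\kappa_{t,i}\|\le2\bar y(1+RT\bar\Delta)$. By \eqref{eq:rows}, applied also to differences of matrices, $\hat\yb_t^\theta$ has a polynomial Lipschitz constant in the norm of each parameter block. The volumetric bound for nets of norm balls then gives a cover with $\ln|\cN|\le Cn_\Theta\Lambda\le Cml\Lambda$.

Alternatively, interpolate only in $a$, with $J=\lceil C\Lambda\rceil$ and hence at most $C\Lambda^2$ nodes. Up to an error $\varepsilon/4$, the predictions are determined by $(p,\qb)$ and the vectors $\sum_r\beta_\nu(a_{jr})\,\cb_r\otimes\bb_r$, indexed by $j$ and $\nu$. These form at most $Cm^3\Lambda^2$ real numbers. They have polynomial size, and the approximate prediction has a polynomial Lipschitz constant in them. Partition their range into cubes of inverse-polynomial side on which that prediction varies by at most $\varepsilon/2$. Keeping one SSM for each occupied cube gives a cover with $\ln|\cN|\le Cm^3\Lambda^3$. The smaller of the two covers proves (b).
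\end{proof}

\subsection{Filtering Performance Guarantee}\label{sec:guarantee}

Lines 4 and 5 of Algorithm~\ref{alg} are star aggregation for the logarithmic loss. The next lemma follows the method of \cite{Audibert,Liang,Vijaykumar}. We prove it for our finite grid $\Omega$.

\begin{lemma}\label{lem:star}
Let $x_1,\dots,x_N$ be fixed positive functions with integrable logarithms and $|\ln(x_i/x_j)|\le b$. Run lines 4 and 5 on $M_0\ge2$ independent samples, and put $\hat x=(1-\hat\omega)x_{\hat\imath}+\hat\omega x_{\hat\jmath}$. With probability at least $1-\delta$,
\[
\E[-\ln\hat x]\le\min_i\E[-\ln x_i]+\frac{17(b+2)\ln(N^2|\Omega|/\delta)+1}{M_0},
\]
where the expectations are over a new sample.
\end{lemma}

\begin{proof}
Let $H(z)=\ln\cosh(z/2)$. Then
\begin{gather}
-\ln\frac{e^{-z}+e^{-z'}}2=\frac{z+z'}2-H(z-z'),\label{eq:mid}\\
H(z+z')\le2H(z)+2H(z'),\qquad\frac{z^2}{4(2+|z|)}\le H(z)\le\frac{|z|}2.\label{eq:H}
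\end{gather}
The first inequality in \eqref{eq:H} follows from convexity and $\cosh2v\le\cosh^4v$. The lower bound follows by integrating $\tanh v\ge v/(1+v)$ over $v\ge0$.

Let $x_*$ attain the minimum in the lemma. Put $r=\ln(x_*/x_{\hat\imath})$ and $X=\ln(x_*/\hat x)$. Line 4 gives $\hat\E r\le0$. Comparing $\hat x$ with $(x_{\hat\imath}+x_*)/2$ and using \eqref{eq:mid} gives
\[
\hat\E H(r)\le-\hat\E X .
\]
Next compare $\hat x$ with $(x_{\hat\imath}+\hat x)/2$, which has weight $\hat\omega/2$. If this weight is not in $\Omega$, then $\hat\omega\le1/M_0$ and $(x_{\hat\imath}+\hat x)/2\le(1+\hat\omega)\hat x$. In either case its objective exceeds that of $\hat x$ by at most $1/M_0$, so \eqref{eq:mid} gives
\[
2\hat\E H(X-r)\le-\hat\E X+2/M_0 .
\]
By \eqref{eq:H}, $\hat\E H(X)\le-3\hat\E X+2/M_0$. Thus $\xi\triangleq X+H(X)/3$ satisfies $\hat\E\xi\le1/M_0$.

Now fix any triple $(i,j,\omega)$ and define $X$ and $\xi$ in the same way. Then $|X|\le b$ and $|\xi|\le\frac76|X|$. For $\tau=1/(17(b+2))$, \eqref{eq:H} gives $\tau|\xi|\le1$ and $\tau\xi^2\le H(X)/3$. Hence
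\[
e^{-\tau\xi}\le1-\tau\xi+\tau^2\xi^2\le1-\tau X,
\]
and so $\E e^{-\tau\xi}\le e^{-\tau\E X}$. Markov's inequality gives $\Pr(\E X>\hat\E\xi+s)\le e^{-M_0\tau s}$. A union bound over the $N^2|\Omega|$ triples finishes the proof.
\end{proof}

\begin{theorem}[Filtering Guarantee]\label{th:main}
Suppose Assumptions~\ref{as:tail} and~\ref{as:loss} hold, $\delta\in(0,1)$, and $M\ge4\lceil\log_2(2/\delta)\rceil$. In each case below there is a base learner for which the output $\hat F$ of Algorithm~\ref{alg} satisfies the stated bound with probability at least $1-\delta$.

(a) For the squared loss, with $d_0\le(CmR\bar y\Lambda)^{m+3}$ as in Theorem~\ref{th:approx},
\[
\cR(\hat F)\le C\bar y^2\,\frac{md_0\Lambda\ln(M/\delta)}{MT}.
\]
This filter does not depend on $l$. It stores $O(d_0^2)$ numbers and uses $O(d_0^2)$ operations per step. Training takes $O(MTd_0^2+M^2d_0^3)$ operations. We count real arithmetic and evaluations of elementary functions at unit cost.

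(b) For the squared loss, without a computational guarantee,
\[
\cR(\hat F)\le C\bar y^2\,\frac{D_\cA\ln(M/\delta)}{MT}.
\]

(c) For a bounded loss, without a computational guarantee,
\[
\cR(\hat F)\le CB\sqrt{\frac{D_\cA\ln(M/\delta)}{MT}}.
\]
\end{theorem}

\begin{proof}
\textbf{Step 1: Reduction to bounded trajectories.} Let $\tilde Z$ equal $Z$ if $Z$ is bounded, and the zero trajectory otherwise. After line 1, the training data are independent copies of $\tilde Z$. For a bounded loss, replacing $Z$ by $\tilde Z$ changes every risk by at most $B/(MT)$. For the squared loss, $L_\star(\tilde Z)\le L_\star(Z)$, because an SSM predicts zero on the zero trajectory. The predictions of $\hat F$ have norm at most $\bar y$, so
\[
\E L_{\hat F}(Z)\le\E L_{\hat F}(\tilde Z)+4T\,\E[Y^2\mathbf 1\{Y>\bar y\}].
\]
The resulting errors $2B/(MT)$ and $4\bar y^2/(MT)$ are absorbed by the stated bounds. We may therefore work with $\tilde Z$, keeping the comparator $\theta^\star$, and we drop the tilde.

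\textbf{Step 2: Some candidate is good.} Consider one list $Z_1,\dots,Z_{k_0}$ from line 3. For $1\le k\le k_0$, define
\[
\cZ_k=(Z_1,\dots,Z_{k-1}),\qquad r_k=\E_Z[G_{\cZ_k}(Z)-L_\star(Z)].
\]
Let $\mathcal E_k$ be the event that $r_1,\dots,r_k$ all exceed $2D/(\eta k_0)$. These events decrease with $k$. The following sum therefore runs over an initial segment, telescopes, and is bounded by (P2):
\[
\sum_{k=1}^{k_0}\mathbf 1_{\mathcal E_k}\big(G_{\cZ_k}(Z_k)-L_\star(Z_k)\big)\le\frac D\eta .
\]
The event $\mathcal E_k$ is determined by $\cZ_k$, which is independent of $Z_k$. Taking expectations gives
\[
\frac D\eta\ge\sum_{k=1}^{k_0}\E[\mathbf 1_{\mathcal E_k}r_k]\ge\frac{2D}\eta\Pr(\mathcal E_{k_0}).
\]
Thus $\Pr(\mathcal E_{k_0})\le1/2$. The $u$ lists are independent and $k_0\ge M/(6u)$. With probability at least $1-\delta/2$, some candidate $i$ therefore satisfies
\begin{equation}\label{eq:good}
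\E G_i\le\E L_\star+\frac{12Du}{\eta M}.
\end{equation}

\textbf{Step 3: Three filters suffice.} Condition on the first $M_0$ trajectories. By (P3),
\[
1/M\le x_i\,e^{\eta G_\circ}\le e^D\qquad\text{for every candidate }i.
\]
Here the fallback plays the role of the reference density used to bound the logarithmic loss in \cite{Hoeven}. Lemma~\ref{lem:star} applies with $b=D+\ln M\le2D$, although the losses of two candidates may differ by order $T$. Also $N,|\Omega|\le M$ and $-\ln x_i\le\eta G_i+2/M$.

By \eqref{eq:mix} and (P1), $L_{\hat F}\le-\eta^{-1}\ln\hat x+2\chi T$. Combine this with \eqref{eq:good} and with the lemma at failure probability $\delta/2$. With probability at least $1-\delta$,
\begin{equation}\label{eq:general}
\frac{\E L_{\hat F}-\E L_\star}T\le\frac{CD\ln(M/\delta)}{\eta MT}+2\chi .
\end{equation}
It remains to construct the base learners.

\textbf{Step 4: The least-squares learner and part (a).} Run the bank of Theorem~\ref{th:approx}(a), resetting its cells at the start of each trajectory. Fix $\lambda>0$. With sums over all pairs $(\phib,\yb)$ seen so far, in $\cZ$ and in the current trajectory, let
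\[
\Vb=\lambda\mathbf I+\sum\phib\phib^\top,\qquad
S=\min_{\Wb}\Big\{\lambda\|\Wb\|_F^2+\sum\|\yb-\Wb\phib\|^2\Big\}.
\]
The minimizer is $\Wb=(\sum\yb\phib^\top)\Vb^{-1}$, and the filter predicts $\Pi(\Wb\phib_t)$. Its potential is
\[
\Phi_\lambda\triangleq S+4\bar y^2\ln\det(\Vb/\lambda).
\]
We use $\lambda=\Xi^{-2}$ to define $F_\cZ$ and $\Phi$. The fallback starts from the empty list with $\lambda_\circ=\lambda/(MT)$, and $G_\circ(Z)=\Phi_{\lambda_\circ}(Z)$. For both values of the parameter,
\begin{equation}\label{eq:logdet}
0\le\ln\det(\Vb/\lambda)\le d_0\ln(1+M^2T^2\Xi^4)\le Cmd_0\Lambda .
\end{equation}

For (P1), consider a new pair and put $h=\phib^\top\Vb^{-1}\phib$. Completing the square shows that $S$ grows by $\|\yb-\Wb\phib\|^2/(1+h)$. The log-determinant grows by $\ln(1+h)\ge h/(1+h)$. The loss is at most
\[
\min\{\|\yb-\Wb\phib\|^2,\ 4\bar y^2\}\le\frac{\|\yb-\Wb\phib\|^2+4\bar y^2h}{1+h},
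\]
which is at most the growth of the potential.

For (P2), write $s=\sum_{Z'\in\cZ}L_\theta(Z')$. The choice $\Wb=0$ gives $S\le MT\bar y^2$. If $s\le MT\bar y^2$, the choice $\Wb=\Wb_\theta$ gives
\[
S\le1+\big(\sqrt s+\varepsilon\sqrt{MT}\big)^2\le s+4\bar y^2 .
\]
Hence $S\le s+4\bar y^2$ in all cases, and \eqref{eq:logdet} gives (P2) with $D=Cmd_0\Lambda$.

For (P3), let $\Wb'$ be the minimizer for the list $(\cZ,Z)$, and let $s'=\sum_t\|\yb_t-\Wb'\phib_t\|^2$ be its error on $Z$. Appending $Z$ raises $S$ by at least $s'$ and does not lower the determinant, so $G_\cZ(Z)\ge s'$. Moreover $\lambda\|\Wb'\|_F^2\le MT\bar y^2$, so $\lambda_\circ\|\Wb'\|_F^2\le\bar y^2$. Using $\Wb'$ in the fallback's objective gives $G_\circ(Z)\le s'+C\bar y^2md_0\Lambda$, which is (P3).

Now \eqref{eq:general}, with $\eta=1/(8\bar y^2)$ and $\chi=0$, proves the bound in (a). At run-time the three readouts share one bank, and each is updated by the Sherman--Morrison formula in $O(d_0^2)$ operations. In training, we form $\sum\phib\phib^\top$, $\sum\yb\phib^\top$, and $\sum\|\yb\|^2$ once per trajectory, at total cost $O(MTd_0^2)$. Each of the $O(M^2)$ required potentials then costs $O(d_0^3)$. Lines 4 and 5 take $O(M^2\ln M)$ further operations, which is no larger because $d_0\ge\Lambda$.

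\textbf{Step 5: The covering learner and parts (b), (c).} For a bounded loss, take $\eta=B^{-1}\sqrt{D_\cA\ln(M/\delta)/(MT)}$. We may assume $\eta B\le1$, since otherwise (c) follows from $\cR\le B$.

Use the SSMs in the cover $\cN$ as filters, applying $\Pi$ to their predictions in the squared case. Call their losses $L'_\theta$, and define
\[
\Phi(\cZ)=-\frac1\eta\ln\Big(\frac1{|\cN|}\sum_{\theta\in\cN}e^{-\eta\sum_{Z'\in\cZ}L'_\theta(Z')}\Big).
\]
Let $F_\cZ$ be their mixture with prior proportional to the summands. Set $F_\circ=F_\emptyset$ and $G_\circ=G_\emptyset$. Then (P1) is \eqref{eq:mix}.

Over at most $MT$ steps, replacing $L_\theta$ by $L'_{\bar\theta}$ adds at most $MTL_\ell\varepsilon\le B$ for a bounded loss, and at most $4\bar yMT\varepsilon=4\bar y$ for the squared loss. Both are at most $1/\eta$, so (P2) holds for $D\ge\ln|\cN|+1$. Finally,
\[
G_\circ(Z)-\frac{\ln|\cN|}\eta\le\min_{\theta\in\cN}L'_\theta(Z)\le G_\cZ(Z),
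\]
which gives (P3). Substituting $D=CD_\cA$ into \eqref{eq:general} proves (b) and (c).
\end{proof}

For the systems of \cite{Tang} with fixed $m$ and $R$, both $\bar y$ and $d_0$ are polylogarithmic in $MT$. Part (a) then gives excess risk $\tilde O(1/(MT))$ with a filter of polylogarithmic size.

The filters in (a) and (b) are also protected against distribution shift. The fallback has prior weight $1/M$, so \eqref{eq:mix} and (P1)--(P3) give
\[
L_{\hat F}(Z)\le\min_{\theta\in\cA}L_\theta(Z)+24\bar y^2D
\]
on every bounded trajectory, whatever system produced it.

\subsection{Guarantee for a Single SSM}

We now bound the risk of the estimator of \cite{Tang} itself, for a bounded loss. Let $e_t=\inf_\zb\E[\ell(\yb_t,\zb)\mid\yb_{0:t-1}]$ and
\[
\mu\triangleq\frac1B\Big(\cL(\theta^\star)-\frac1T\sum_{t=1}^T\E e_t\Big).
\]
Thus $\mu\in[0,1]$ measures the gap between the best SSM and the Bayes filter.

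\begin{theorem}[Empirical Risk Minimization]\label{th:erm}
Suppose Assumption~\ref{as:tail} holds and the loss is bounded. Put $v=(D_\cA+\ln(1/\delta))/M$. With probability at least $1-\delta$, every empirical risk minimizer $\hat\theta$ over $\cA$ satisfies
\[
\cR(\hat\theta)\le CB\Big(\sqrt{v/T}+\sqrt{\mu v}+v\Big).
\]
\end{theorem}

\begin{proof}
Scale so that $B=1$, and let $\hat\E$ average over all $M$ trajectories. Define
\[
U_\theta=\frac1T\sum_{t=1}^T\Big(\E[\ell(\yb_t,\hat\yb_t^\theta)\mid\yb_{0:t-1}]-e_t\Big)\in[0,1],
\]
so that $\E U_\theta=\cR(\theta)+\mu$. With probability at least $1-\delta$, the following hold for all $\theta\in\cN\cup\{\theta^\star\}$:
\begin{gather*}
\big|\hat\E(L_\theta-L_\star)/T-\hat\E(U_\theta-U_{\theta^\star})\big|\le C\sqrt{v/T},\\
|\hat\E U_\theta-\E U_\theta|\le C\big(\sqrt{v\,\E U_\theta}+v\big),\qquad
\hat\E\mathbf 1\{Y>\bar y\}\le Cv .
\end{gather*}
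The first is the Azuma--Hoeffding inequality for the $MT$ bounded martingale differences obtained by revealing the outputs one at a time. The other two are Bernstein's inequality across trajectories.

Let $\bar\theta\in\cN$ approximate $\hat\theta$. The third bound and Theorem~\ref{th:approx}(b) give $\hat\E(L_{\bar\theta}-L_\star)/T\le Cv$. The first two bounds then give
\[
\cR(\bar\theta)\le C\Big(\sqrt{v/T}+\sqrt{v(\cR(\bar\theta)+\mu)}+v\Big).
\]
Solve for $\cR(\bar\theta)$ and use $\cR(\hat\theta)\le\cR(\bar\theta)+2/(MT)$.
\end{proof}

The rate stated in \cite{Tang} is thus valid for their estimator, without stability assumptions, when $\mu$ and $v$ are both $O(1/T)$.

\section{LOWER BOUNDS}\label{sec:lower}

\subsection{Two Scalar Systems}

Our first example satisfies all three system assumptions of \cite{Tang}. Let $m=l=1$, and let $\cA_s\subset\cA$ consist of the SSMs with $a\ge1/R$, which are uniformly stable. In this subsection, excess risk is measured against $\cA_s$.

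\begin{theorem}[Limit of a Single SSM]\label{th:counter}
For each $R\ge1$ there are two systems of the form \eqref{eq:sys}, with $f=0$, and constants $T_0,c_R>0$ such that the following holds. Let $M\ge1$ and $T\ge T_0$, and take any training rule with values in $\cA_s$. Under some distribution on the two systems, its excess risk for the loss $\min\{1,2|y-z|\}$ is at least $1/(20\sqrt M)$ with probability at least $1/3$. The same statement holds for the squared loss with the lower bound $c_R/M$.
\end{theorem}

\begin{proof}
\textbf{Step 1: The systems.} Put $h_1=1$ and $h_2=4R$. For a small $\varsigma\in(0,1]$, system $k$ has
\[
g_k(x)=h_k\min\{1,|x|/\varsigma\},\qquad w_t\sim N(0,1),\qquad v_t\sim N(0,\varsigma^2).
\]
Its outputs for $t\ge1$ are independent and identically distributed. They tend to $h_k$ in every $L^s$, $s<\infty$, as $\varsigma\to0$.

With $W=W_BW_C/a$, an SSM predicts $\hat y_t=Wy_{t-1}Q_t$, where $Q_0=0$ and $Q_{t+1}=e^{-a\Delta_t}Q_t+a\Delta_ty_t^2$. For the constant input $h_k$, the fixed point is
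\[
Q^\infty=h_k^2\,\varphi\big(a\,\mathrm{softplus}(p+qh_k)\big),\qquad\varphi(x)\triangleq\frac x{1-e^{-x}}\in[1,1+x].
\]
For $t\ge1$, independence of $y_t$ and $Q_t$ gives
\[
\|Q_{t+1}-Q^\infty\|_{L^4}\le\|e^{-a\Delta_t}\|_{L^4}\|Q_t-Q^\infty\|_{L^4}+\|(e^{-a\Delta_t}-1)Q^\infty+a\Delta_ty_t^2\|_{L^4}.
\]
The first factor is bounded away from one uniformly in $\theta\in\cA_s$ and $\varsigma$, because $|y_t|\le h_k+1$ with probability at least $1/2$. The last term tends to zero with $\varsigma$, uniformly in $\theta$, and $\|Q_1-Q^\infty\|_{L^4}$ is uniformly bounded.

Put $z_k=Wh_kQ^\infty$. It follows that $\hat y_t$ is uniformly bounded in $L^2$, and that it is uniformly close to $z_k$ in $L^2$ for small $\varsigma$ and large $t$. We can therefore fix $\varsigma$ and $T_0$ so that, for both losses, the risk $\cL_k$ on system $k$ satisfies
\begin{equation}\label{eq:limit}
|\cL_k(\theta)-\ell(h_k,z_k)|\le0.01\qquad(\theta\in\cA_s,\ T\ge T_0).
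\end{equation}

\textbf{Step 2: No SSM fits both systems.} For either $k$, we obtain $z_k=h_k$ from $a=W_B=1$, $p=q=0$, and $W_C=1/(h_k^2\varphi(\ln2))$. On the other hand, the argument of $\varphi$ on system 1 is at most $3R^2$. Thus $|z_1-h_1|<1/2$ forces $W>1/(8R^2)$, and then $z_2\ge Wh_2^3>2h_2$. Every SSM therefore has $|z_k-h_k|\ge1/2$ for some $k$.

\textbf{Step 3: A testing bound.} Let $\omega$ be the probability of system 1. Suppose two values $\omega_\pm$ give excess risks with $\cR_+(\theta)+\cR_-(\theta)\ge s$ for all $\theta$. Revealing which system generated each trajectory can only increase total variation. By Pinsker's inequality and the chi-squared bound on relative entropy, the two training laws are at total variation distance at most
\begin{equation}\label{eq:tv}
\sqrt{\frac{M(\omega_+-\omega_-)^2}{2\omega_-(1-\omega_-)}} .
\end{equation}
If this is at most $1/3$, then $\Pr_+(\cR_+\ge s/2)+\Pr_-(\cR_-\ge s/2)\ge2/3$. One of the two probabilities is then at least $1/3$.

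\textbf{Step 4: The bounded loss.} Put $\Gamma_k=1-\cL_k\in[0,1]$. By Step 2 and \eqref{eq:limit}, the compact sets $\cA_1=\{\Gamma_2\le0.1\}$ and $\cA_2=\{\Gamma_1\le0.1\}$ cover $\cA_s$, and $\max_{\cA_k}\Gamma_k\ge0.9$. Define the continuous functions
\[
V_k(\omega)=\max_{\cA_k}\big[\omega\Gamma_1+(1-\omega)\Gamma_2\big].
\]
We have $V_1(0.4)\le0.46<0.54\le V_2(0.4)$, and the roles are reversed at $0.6$. So at some $\omega_*\in(0.4,0.6)$ they share a value $V\ge0.45$.

The maximizer in $\cA_1$ at $\omega_*$ has $\Gamma_1-\Gamma_2\ge0.35/0.6>1/2$. Likewise, the maximizer in $\cA_2$ has $\Gamma_2-\Gamma_1>1/2$. Take $\omega_\pm=\omega_*\pm s$ with $s=1/(10\sqrt M)$. The best gain at each of $\omega_\pm$ is at least $V+s/2$, while the two gains of any one SSM sum to at most $2V$. Hence $\cR_++\cR_-\ge s$. Since $\omega_\pm\in[0.3,0.7]$, \eqref{eq:tv} is below $1/3$, and Step 3 applies.

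\textbf{Step 5: The squared loss.} By \eqref{eq:limit}, all risks are at most some $K_R\ge1$. Put $\omega_0=0.01/K_R$ and $V(\omega)=\min_\theta[\omega\cL_1+(1-\omega)\cL_2]$. Step 2 gives $V(1/2)\ge0.12$ and $V(\omega_0),V(1-\omega_0)\le0.02$.

Divide $[\omega_0,1-\omega_0]$ into $2k$ equal parts, where $k=\lceil3\sqrt{M/\omega_0}\rceil$. Let $V_i$, $|i|\le k$, be the values of $V$ on this grid. Then
\[
\sum_{|i|<k}(k-|i|)(2V_i-V_{i-1}-V_{i+1})=2V_0-V_{-k}-V_k\ge0.2 .
\]
The weights sum to $k^2$, so some $i$ has $2V_i-V_{i-1}-V_{i+1}\ge0.2/k^2$. Take $\omega_\pm$ to be the two neighbors of that grid point. Then $\cR_++\cR_-\ge0.2/k^2$, and \eqref{eq:tv} is at most $\sqrt{M/(k^2\omega_0)}\le1/3$. Step 3 completes the proof.
\end{proof}

For fixed $M$, $\delta$, and covering radius $\epsilon$, the bound in \cite[Theorem~2]{Tang} tends to $12B\delta+4L_\ell\epsilon$ as $T\to\infty$. For small $\delta$ and $\epsilon$, this contradicts Theorem~\ref{th:counter}. Going beyond a single SSM of the class is therefore necessary, for both losses.

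\subsection{Dependence on the Dimension}

The next result concerns all trajectory laws allowed by Assumption~\ref{as:tail}. Its examples are not claimed to have the form \eqref{eq:sys}. We take $\bar y=1$ and use the bounded loss
\[
\ell_{\rm dir}(\yb,\zb)\triangleq\tfrac12\big(1-\langle\yb/\|\yb\|,\Pi\zb\rangle\big),\qquad\ell_{\rm dir}(0,\zb)\triangleq\tfrac12 .
\]

\begin{theorem}[Minimax Lower Bounds]\label{th:lower}
Let $m\ge3$, $l\ge2$, $T\ge3$, and $R\ge6\sqrt m$. For each statement below and every training rule, some law with $Y\le1$ makes the expected excess risk at least

(a) $c\min\{1,d/(MT)\}$ for the squared loss;

(b) $c\min\{1,\sqrt{d/(MT)}\}$ for $\ell_{\rm dir}$;

(c) $c\min\{\mu_0,\sqrt{\mu_0d/M}\}$ for $\ell_{\rm dir}$, if the rule takes values in $\cA$. Here $\mu_0\in(0,1]$ is arbitrary and the law has $\mu\le\mu_0$.
\end{theorem}

\begin{proof}
\textbf{Step 1: An SSM stores order $d$ bits.} Take disjoint sets $I_1,I_2,I_3$ of $m_0=\lfloor m/3\rfloor$ channels each. Choose $P\subset I_1\times I_2$ with $|P|=\min\{\lfloor l/2\rfloor,m_0^2\}$. An \emph{address} is a triple $\alpha=(j_1,j_2,j_3)\in P\times I_3$. There are $d_1\ge d/125$ addresses.

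A trajectory has $n_0=\lfloor T/3\rfloor\ge T/5$ blocks, and its other outputs are zero. Block $n$ has an address $\alpha_n=(j_1,j_2,j_3)$, a label $\xi_n\in\{\pm1\}$, and fresh uniform signs $s_n,s_n'$. For an amplitude $\varsigma\in(0,1]$, its outputs are
\[
\yb_{3n-2}=\tfrac12s_n(\eb_{j_2}+\eb_{j_3}),\qquad\yb_{3n-1}=s_n'\eb_{j_1},\qquad\yb_{3n}=\varsigma s_n'\xi_n\eb_{j_3}.
\]

Given $\sigma\in\{\pm1\}^{d_1}$ and $\tau\in[0,1]$, define an SSM with $p=0$ and $\qb=0$, so that $\Delta_i=\ln2$. Give each $(j_1,j_2)\in P$ two rows $r_\pm$, with $\bb_{r_\pm}=\beta\eb_{j_2}$, $\cb_{r_\pm}=\pm\beta\eb_{j_1}$, and $\beta^2=32\tau/\ln2$. All other rows are zero. In channel $j_3\in I_3$, the rates of $(r_+,r_-)$ are $(2,3)$ if $\sigma_\alpha=1$ and $(3,2)$ otherwise. All other rates equal $2$. This SSM lies in $\cA$, because $\|\Wb_B\|^2,\|\Wb_C\|^2\le2m_0\beta^2\le36m$.

Only the first output of a block writes to the state, and only the second reads from it. The predictions therefore ignore the labels and vanish except at times $3n$. At such a time, the current block contributes a term of size $8\tau(4^{-1}-8^{-1})=\tau$. The block $k$ places earlier contributes at most $8\tau\,4^{-3k-1}$. Summing over $k\ge1$ gives
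\begin{equation}\label{eq:store}
\|\hat\yb_{3n}-\tau s_n'\sigma_{\alpha_n}\eb_{j_3}\|\le\tau/30 .
\end{equation}

\textbf{Step 2: The bits are hard to learn.} Draw $\sigma$ uniformly. It suffices to bound the excess risk on average over $\sigma$. A label at address $\alpha$ will have mean $\gamma\sigma_\alpha$, where $\gamma\le1/4$.

Let $\nu$ be the posterior mean of $\sigma_\alpha$ after $k$ independent labels at that address. Then $\E|\nu|$ is the total variation distance between the two possible laws of these labels. One label has relative entropy $\gamma\ln\frac{1+\gamma}{1-\gamma}\le4\gamma^2$, so Pinsker's inequality gives $\E|\nu|\le\gamma\sqrt{2k}$. For a random count $k$ determined independently of $\sigma$ and the labels, Jensen's inequality gives
\begin{equation}\label{eq:post}
\E|\nu|\le0.36\qquad\text{whenever }\gamma^2\E k\le1/16 .
\end{equation}

\textbf{Step 3: Parts (a) and (b).} Take $\varsigma=1$ and $\gamma=\frac14\min\{1,\sqrt{d_1/(MT)}\}$. Give every block an independent uniform address and, conditionally on $\sigma$ and the addresses, an independent label. The training data and the past of the test trajectory contain on average at most $(M+1)n_0/d_1\le MT/d_1$ labels at the current address. Hence \eqref{eq:post} applies.

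Given $\sigma$ and the past, the mean of $\yb_t$ is $\gamma s_n'\sigma_{\alpha_n}\eb_{j_3}$ at $t=3n$ and zero at other times. By \eqref{eq:store}, the SSM with $\tau=\gamma$ misses these means by squared distance at most $\gamma^2/900$ per block. Any trained filter misses them by at least $\gamma^2(1-\E\nu^2)\ge0.64\gamma^2$ per block on average. Its excess risk is at least $\gamma^2/10$, which proves (a).

For $\ell_{\rm dir}$, the fresh signs make the expected loss equal to $1/2$ except at times $3n$. Every filter therefore has risk
\begin{equation}\label{eq:dir}
\frac12-\frac1{2T}\sum_{n=1}^{n_0}\E[\xi_nh_n],\qquad h_n\triangleq s_n'\langle\eb_{j_3},\Pi\hat\yb_{3n}\rangle\in[-1,1].
\end{equation}
For the SSM with $\tau=30/31$, \eqref{eq:store} shows that the projection is inactive and that $\E[\xi_nh_n]\ge0.9\gamma$. For a trained filter, $\E[\xi_nh_n]\le\gamma\E|\nu|\le0.36\gamma$. Its excess risk is at least $\gamma/20$, which proves (b).

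\textbf{Step 4: Part (c).} Take $\gamma=\frac14\min\{1,\sqrt{d_1/(\mu_0M)}\}$. With probability $1-\mu_0$, the trajectory is zero. Otherwise, draw one uniform address and one label $\xi$, and use them in every block. Every filter has risk within $\mu_0/2$ of $1/2$, so $\mu\le\mu_0$. The training set holds on average $\mu_0M/d_1$ independent labels per address, so \eqref{eq:post} applies.

By uniform continuity on the compact set $\cA$, choose $\varsigma$ so small that replacing all outputs $\yb_{3n}$ by zero changes each $h_n$ by at most $0.04\gamma$, for every SSM. After this replacement, $h_n$ is independent of $\xi$ given the training data and the address. On nonzero trajectories, a trained SSM thus has $\E[\xi h_n]\le0.4\gamma$, while the comparator of Step 3 still has $\E[\xi h_n]\ge0.9\gamma$. By \eqref{eq:dir}, the excess risk is at least $\mu_0\gamma/20$.
\end{proof}

Once $M\ge C\ln(2MT)$, we may take $\delta=1/(MT)$ in Theorem~\ref{th:main} to obtain bounds in expectation. Theorem~\ref{th:lower} then shows that parts (b) and (c) are optimal in $m$, $l$, $M$, and $T$ up to logarithms, whenever $d\le MT$. Part (a) is optimal in $M$ and $T$ up to logarithms. Theorem~\ref{th:lower}(c) shows that the term $\sqrt{\mu v}$ in Theorem~\ref{th:erm} cannot be removed.

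\section{CONCLUSIONS AND FUTURE WORK}

We have determined how much a filter for unknown systems can gain from long training trajectories when it competes with selective SSMs. A single SSM has an error floor set by the number of training systems. A fixed bank of selective cells with three adaptive readouts has no such floor and reaches the optimal squared-loss rate $\tilde O(1/(MT))$. The dimension that governs the problem is $m\min\{l,m^2\}$.

The efficient filter has size and error bound exponential in $m$, and we have not evaluated it numerically. The filters with optimal dependence on $m$ enumerate a cover. It remains open whether a filter of polylogarithmic size can also have the optimal dependence on $m$ in its risk. Extending the bank to stacked SSM layers is another natural problem.

\end{document}
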